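# Multi-Agent Bayesian Optimization with Coupled Constraints: Tight Dependence on the Number of Agents and Bounded Affine Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that minimize a sum of black-box functions over $T$ rounds, under $m$ coupled black-box constraints and $l$ known affine constraints. Xu, Jiang, Svetozarevic and Jones obtained regret quadratic in $N$ and a cumulative affine violation, or shift, of $\mathcal O(N\sqrt T)$. They asked whether the dependence of the regret on $N$ can be reduced. We answer this question up to logarithmic factors, with a distributed algorithm whose shift is $\mathcal O(m+l)$ at all times, independently of $N$ and $T$. For standard kernels with information gain $\gamma$, its regret and violation are $\tilde{\mathcal O}(N\sqrt{\gamma T})$ without any slackness assumption. Under slackness $\xi$, it attains zero violation with regret $\tilde{\mathcal O}(N^2\sqrt{\gamma T}/\xi)$. Lower bounds for general kernels, which may differ between agents, show that both regimes are tight. In particular, the factor $N^2$ is unavoidable once the violation is required to be well below $N\sqrt{\gamma T}$.

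## 1. Introduction

Bayesian optimization (BO) uses a Gaussian process surrogate to decide where to evaluate an expensive unknown function [17]. In applications such as demand response and power allocation, the experiments are run by many agents that share resources. Each agent observes only its own functions, while the constraints restrict sums over all agents.

Xu, Jiang, Svetozarevic and Jones [23] formalized this problem. Their algorithm, DMABO, extends the single-agent primal-dual method of Zhou and Ji [25]. Their main theorem has two parts, one with zero violation of the black-box constraints and one with sublinear violation. In both, the regret contains a term $N^2\sqrt T$ and the shift is $\mathcal O(N\sqrt T)$. Both require slackness, an interior feasible point, and information gains of order $o(\sqrt T)$.

We know of no later work that improves this shift or this dependence on $N$. The ADMM-based method of [10] has no regret bound, and the decentralized methods of [4, 24] do not treat coupled black-box constraints. Lagrangian methods for constrained bandits, such as [16], concern a single learner. CONFIG [22] needs no slackness and could be run centrally on the affine feasible set. Each of its steps would then be a coupled nonconvex problem in the variables of all agents. Without constraints, the rate $\sqrt{\gamma T}$ is attained in [6, 12, 20], and Ma and Scarlett [13] recently showed that it is nearly optimal for general kernels.

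The table compares the guarantees for standard kernels, with $m$ and $l$ fixed and logarithms omitted. The dependence on $\xi$ is not displayed in [23].

| | Regret | Violation | Shift | Slackness |
|---|---|---|---|---|
| [23], part 1 | $N^2\gamma\sqrt T$ | $0$ | $N\sqrt T$ | needed |
| Thm. 4.1, part 1 | $N^2\sqrt{\gamma T}/\xi$ (tight) | $0$ | $\mathcal O(1)$ | needed |
| [23], part 2 | $N\gamma\sqrt T+N^2\sqrt T$ | $N\gamma\sqrt T$ | $N\sqrt T$ | needed |
| Thm. 4.1, part 2 | $N\sqrt{\gamma T}$ (tight) | $N\sqrt{\gamma T}$ | $\mathcal O(1)$ | not needed |

Our contributions are the following.

- We bound the shift by a constant independent of $N$ and $T$, on every sample path and at every time.
- We make the regret linear in $N$ when sublinear violation is allowed. Neither part of our theorem needs an interior point or a growth condition on the information gains.
- We prove matching lower bounds. They show that zero violation costs an additional factor $N/\xi$ in the regret.
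- We bound the suboptimality and violation of individual rounds, up to a tolerance independent of $N$.

The algorithm combines several known ideas. Sampling by posterior variance with fresh data in each phase follows [12]. The unknown optimal value is located with the level function of [11] and the inexact secant method of [2]. The rounding adapts the linear-dependence method of Bárány and Grinberg [3]. It is related to the Shapley–Folkman lemma [18] and to the offline colorful Steinitz lemma [14]. The main new step is to round online, with one buffer shared by all agents and phases, while also conserving the posterior standard deviations. Rounding errors then do not accumulate, and rounding does not destroy exploration.

## 2. Problem Formulation

Agent $i\in[N]$ chooses $x_i\in\mathcal X^i\subset\mathbb R^{n_i}$. Following [23], the agents want to solve

$$
\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad g_j(x):=\sum_{i=1}^N g_{i,j}(x_i)\le0\ \ (j\in[m]),\qquad Ax:=\sum_{i=1}^NA_ix_i=b. \tag{2.1}
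$$

Here $\mathcal X=\prod_i\mathcal X^i$. The functions $f_i,g_{i,j}$ are unknown, while $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$ are known. We also write $g_{i,0}=f_i$, $g_0=f$ and $g=(g_1,\dots,g_m)$. The agents communicate with a coordinator.

**Assumption 1 (Compact Set and Feasibility).** The sets $\mathcal X^i$ are compact, and (2.1) has an optimal solution $x^\star$.

**Assumption 2 (Regularity).** For $0\le j\le m$, the function $g_{i,j}$ lies in the reproducing kernel Hilbert space (RKHS) of a known kernel $k_{i,j}$. Its norm is at most a known constant $C_{i,j}\in(0,\bar C]$.

**Assumption 3 (Observation Model).** In round $t$, agent $i$ queries $x_i^t$ and observes each $g_{i,j}(x_i^t)$, $0\le j\le m$, with additive noise. The noise variables are independent and $\sigma$-sub-Gaussian.

**Assumption 4 (Normalized Kernel).** $k_{i,j}(z,z)\le1$ for all $z\in\mathcal X^i$.

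The next assumption is used only to obtain zero violation.

**Assumption 5 (Slackness).** For some $\xi>0$ and some distribution $\bar\pi$ on $\mathcal X$, we have $\mathbb E_{\bar\pi}[Ax]=b$ and $\mathbb E_{\bar\pi}[g_j(x)]\le-\xi$ for all $j\in[m]$.

These are the first five assumptions of [23]. We do not use the sixth, which requires $A$ to have full row rank and $g\le 0$ to hold on a ball in $\mathcal X$ centered at a solution of $Ax=b$.

**Notations.** Let
$$C_j=\sum_iC_{i,j},\qquad D=m+l+2,\qquad \bar B=\max_i\max_{z,z'\in\mathcal X^i}\|A_i(z-z')\|.$$
Like $\bar C$, the constant $\bar B$ describes a single agent. Assumptions 2 and 4 give $|g_{i,j}|\le C_{i,j}$.

A *plan* $\pi=(\pi_1,\dots,\pi_N)$ is a tuple of finitely supported distributions on the sets $\mathcal X^i$. For an additive function $y(x)=y^0+\sum_iy_i(x_i)$, we write $y(\pi)=y^0+\sum_i\mathbb E_{\pi_i}[y_i]$. This defines $f(\pi)$, $g(\pi)$ and $A\pi$. The mean of a bounded random vector lies in the convex hull of its range, so $\bar\pi$ may be taken to be a plan. The horizon $T\ge3$ is known.

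## 3. Preliminaries

### 3.1. Performance metric

The regret, violation and shift of [23] are
$$
\mathcal R_T=\sum_{t=1}^T\big(f(x^t)-f(x^\star)\big),\qquad \mathcal V_T=\Big\|\Big[\sum_{t=1}^Tg(x^t)\Big]^+\Big\|,\qquad \mathcal S_T=\Big\|\sum_{t=1}^T(Ax^t-b)\Big\|.
$$
For $\epsilon\in\mathbb R^m_{\ge0}$, define the relaxed value
$$
f^\star_\epsilon=\inf\{f(\pi):\ \pi\text{ a plan},\ g(\pi)+\epsilon\le0,\ A\pi=b\}. \tag{3.1}
$$
Our upper bounds hold for the larger regret $\bar{\mathcal R}_T=\sum_t(f(x^t)-f_0^\star)\ge\mathcal R_T$. Our lower bounds hold for $\mathcal R_T$ itself.

### 3.2. Gaussian Process Regression

Fix $(i,j)$ and drop these indices. Consider a data list $z_1,\dots,z_n$, with repetitions allowed. Let $\mathbf y$ be the observations, $K$ the Gram matrix, and $\mathbf k(z)=(k(z_\tau,z))_\tau$. Define
$$
\mu(z)=\mathbf k(z)^\top(K+I)^{-1}\mathbf y,\qquad \sigma(z)^2=k(z,z)-\mathbf k(z)^\top(K+I)^{-1}\mathbf k(z),\qquad \Lambda=\tfrac12\ln\det(I+K).
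$$
Let $\gamma_{i,j}$ be the larger of $1$ and the supremum of $\Lambda$ over lists of length $T$. Set $\bar\gamma=\max_{i,j}\gamma_{i,j}$, and note that $\bar\gamma\le T$.

Write $k_z=k(z,\cdot)$ and $\rho_{i,j}=7\sqrt{\gamma_{i,j}/T}$. Let $Z_{i,j}\subset\mathcal X^i$ be a smallest set such that each $z\in\mathcal X^i$ has a representative $[z]\in Z_{i,j}$ with $\|k_z-k_{[z]}\|\le\rho_{i,j}$.

**Lemma 3.1.** *Every normalized kernel satisfies $\ln|Z_{i,j}|\le2\gamma_{i,j}\ln(1+2\sqrt T)$. If $z\mapsto k_z$ is Hölder continuous, then also $\ln|Z_{i,j}|=\mathcal O(n_i\ln T)$.*

All proofs are in the appendix. The Hölder case includes the squared exponential kernel and every Matérn kernel. For $\delta\in(0,1)$, set
$$
\beta_{i,j}=C_{i,j}+\sigma\sqrt{2\ln\big(2N(m+1)T|Z_{i,j}|/\delta\big)},\qquad \Gamma_j=\sum_{i=1}^N\beta_{i,j}\sqrt{\gamma_{i,j}}\ \ge C_j .
$$
A data list defines the interval
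$$
I_{i,j}(z)=\Big\{u\in\mathbb R:\ |u-\mu_{i,j}([z])|\le\beta_{i,j}\big(\sigma_{i,j}(z)+2\rho_{i,j}\big)\Big\}. \tag{3.2}
$$
Under a plan $\pi$, the expected lengths of these intervals, summed over the agents and divided by $\Gamma_j$, equal
$$
W_j(\pi)=2\omega_j(\pi)+\frac{28}{\sqrt T},\qquad\text{where}\quad \omega_j(\pi)=\sum_{i=1}^N\frac{\beta_{i,j}}{\Gamma_j}\,\mathbb E_{\pi_i}[\sigma_{i,j}]. \tag{3.3}
$$

## 4. Algorithm and Theoretical Guarantees

In DMABO, the shift is the norm of a dual variable divided by a step size $1/\sqrt T$. We avoid this link by separating two tasks. Prices are used only to compute plans, and a rounding procedure turns plans into queries.

Let $M=9T/\bar B$. If $l=0$ or $\bar B=0$, the affine constraints hold identically and we set $M=0$. For a guess $v$ of the optimal value, define
$$
F_v(\pi)=\max\Big\{M\|A\pi-b\|,\ \frac{f(\pi)-v}{\Gamma_0},\ \max_{j\in[m]}\frac{g_j(\pi)+\epsilon_j}{\Gamma_j}\Big\}. \tag{4.1}
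$$
Each agent maintains intervals $[\underline g_{i,j}(z),\bar g_{i,j}(z)]$ for its unknown values. Substituting the lower or upper endpoints in (4.1) gives $\underline F_v$ or $\bar F_v$. The algorithm uses two subroutines.

**Solve$(J,\zeta)$.** The objective has the form $J(\pi)=\max\{y^1(\pi),\dots,y^q(\pi),\|y'(\pi)\|\}$. Here $y'(x)=M(Ax-b)$, the vector $y=(y^1,\dots,y^q,y')$ is additive, and $q+l\le D$. Start from
$$P_1=P=\{(p,p')\in\mathbb R^q_{\ge0}\times\mathbb R^l:\|p\|_1+\|p'\|\le1\}.$$
For $\tau=1,\dots,Q=\lceil3D\ln(40NT/\zeta)\rceil$, perform the following *price exchange*.

1. The coordinator broadcasts the centroid $p_\tau$ of $P_\tau$.
2. Agent $i$ minimizes its own summand $\langle p_\tau,y_i(z)\rangle$ over $\mathcal X^i$ to accuracy $\zeta/(2N)$. It stores the solution $z_i^\tau$ and reports $y_i(z_i^\tau)$.
3. The coordinator sets $P_{\tau+1}=\{p\in P_\tau:\langle p-p_\tau,y(z^\tau)\rangle>0\}$. It stops early if $y(z^\tau)=0$.

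The output is a mixture of the points $z^\tau$ that minimizes $J$. By Carathéodory's theorem, we may use at most $D+1$ of them. No black-box function is evaluated in this subroutine.

**Submit$(\pi)$.** The calls are numbered $s=1,2,\dots$ over the whole run, and their state is never reset. Let $j$ be the current index in Alg. 1. Call $s$ has four steps.

1. Each agent $i$ receives a *ticket* carrying the distribution $\pi_i$. The ticket gives each support point $z$ a *score*, which is frozen from now on:
$$a_i^s(z)=\big(A_iz,\ \bar g_{i,0}(z),\dots,\bar g_{i,m}(z),\ \beta_{i,j}\sigma_{i,j}(z)/\Gamma_j\big)\in\mathbb R^D.$$
A ticket is *closed* if its distribution is a point mass, and *open* otherwise.
2. While more than $D$ tickets are open in total, the coordinator picks $D+1$ of them. In the $q$-th, with score map $a_q$, it picks distinct support points $z_q,z_q'$. It finds $c\ne0$ with $\sum_qc_q(a_q(z_q)-a_q(z_q'))=0$. It then moves the signed mass $\eta c_q$ from $z_q'$ to $z_q$ in each of these tickets, with $\eta>0$ as large as nonnegativity allows.
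3. Each newly closed ticket joins the back of its owner's queue.
4. If $s>D$, round $t=s-D$ takes place. Each agent removes the first ticket from its queue, queries that point, and appends the result to its data list.

---

**Algorithm 1.** Distributed level search with buffered rounding. The run stops as soon as round $T$ has taken place.

1. Set $[\underline g_{i,j},\bar g_{i,j}]\equiv[-C_{i,j},C_{i,j}]$, $v_0=-2\Gamma_0$, $v_1=-\Gamma_0$ and $U_0=3$.
2. **For** $r=1,2,\dots$ (a *stage*):
3. &emsp;**For** $\theta=8,4,2,1,\frac12,\dots$ (an *epoch*):
4. &emsp;&emsp;$\hat\pi\leftarrow\text{Solve}(\underline F_{v_r},\theta/64)$.
5. &emsp;&emsp;**If** $\underline F_{v_r}(\hat\pi)>\theta/2$, set $L_r=\underline F_{v_r}(\hat\pi)-\theta/64$ and $U_r=\frac85L_r$, and go to line 12.
6. &emsp;&emsp;Every agent empties its data list.
7. &emsp;&emsp;**For** $j=0,\dots,m$ (a *pass*), repeat lines 8–10:
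8. &emsp;&emsp;&emsp;$\pi\leftarrow\text{Solve}(H_j,\theta/64)$, where $H_j=\max\{\underline F_{v_r},\ 9\theta/8-W_j\}$.
9. &emsp;&emsp;&emsp;**If** $H_j(\pi)>65\theta/64$, end the pass.
10. &emsp;&emsp;&emsp;**While** $W_j(\pi)\ge\theta/20$, call $\text{Submit}(\pi)$.
11. &emsp;&emsp;Intersect each $[\underline g_{i,j}(z),\bar g_{i,j}(z)]$ with $I_{i,j}(z)$, unless the result is empty.
12. &emsp;Set $v_{r+1}=v_r+\dfrac{L_r}{U_{r-1}-L_r}(v_r-v_{r-1})$.

*Safeguard.* If $L_r\ge U_{r-1}$ or $v_{r+1}>\Gamma_0$ in line 12, submit the output of $\text{Solve}(M\|A\pi-b\|,1)$, with $j=0$, until the run ends.

---

The width $W_j$ is always computed from the current data lists. All free choices follow fixed measurable rules and do not use the observed values of the current epoch.

**Remark 1 (Communication Scheme).** As in DMABO, observations stay local and each agent optimizes only over its own set. In a price exchange, an agent sends and receives $\mathcal O(D)$ numbers, including the score of its solution. In each round, it receives the label of a stored point and reports $\sigma_{i,j}$ at no more than $D+1$ points. The coordinator works harder than in DMABO, since it computes centroids in dimension at most $D$ and solves convex programs. We do not bound its arithmetic cost.

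### 4.1. Bounding cumulative regret/violation/shift

**Theorem 4.1.** *Let Assumptions 1–4 hold, and set*
$$
\Phi=15000\Big(\sqrt{(m+1)T\ln T}+(m+1)D\sqrt{\bar\gamma}\,\ln^2T\Big).
$$

1. *Let Assumption 5 hold too. Set $\epsilon_j=\Gamma_j\Phi/T$, and suppose that $\epsilon_j\le\xi$ for all $j\in[m]$. Then, with probability at least $1-\delta$,*
$$
\bar{\mathcal R}_T\le\Big(\Gamma_0+\frac{2C_0}{\xi}\max_{j\in[m]}\Gamma_j\Big)\Phi\qquad\text{and}\qquad\mathcal V_T=0 .
$$
2. *Set $\epsilon=0$. Then, with probability at least $1-\delta$,*
$$
\bar{\mathcal R}_T\le\Gamma_0\Phi\qquad\text{and}\qquad\mathcal V_T\le\|(\Gamma_1,\dots,\Gamma_m)\|\,\Phi .
$$

*In both cases, on every sample path,*
$$
\mathcal S_t\le(m+l+3)\bar B\qquad\text{for all }t\le T,
$$
*and the total number of price exchanges is $\mathcal O\big(D\ln(NT)\ln^2T\sum_{i,j}\gamma_{i,j}\big)$.*

For fixed $m$ and $l$, we have $\Phi=\tilde{\mathcal O}(\sqrt T)$. The same holds for growing $l$ once $T\ge l^2\bar\gamma$.

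For arbitrary kernels, Lem. 3.1 gives $\Gamma_j=\tilde{\mathcal O}(\sum_i\gamma_{i,j})$. The regret and violation rates are therefore no worse than those of [23] up to logarithms, and the term $N^2\sqrt T$ disappears from part 2.

For Hölder kernels, with dimensions, diameters and Hölder parameters uniform over the agents, we get
$$\Gamma_j\Phi=\tilde{\mathcal O}\Big(\sum_{i=1}^N\sqrt{\gamma_{i,j}T}\Big).$$
This is sublinear for every Matérn-$\nu$ kernel, whose information gain has order $T^{n_i/(2\nu+n_i)}$ (see [13, Table 1]). The growth condition of [23] excludes $\nu\le n_i/2$. For squared exponential kernels, the number of price exchanges is polylogarithmic in $T$.

**Remark 2.** The algorithm does not need to know $\xi$. If each agent contributes a constant amount of slack, then $\xi=\Theta(N)$ and the regret in part 1 is also linear in $N$. The numerical constants have not been optimized.

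### 4.2. Lower bounds and the necessity of $N^2$

Let $N\ge2$, $m=1$, $l=0$ and $C_{i,j}=1$, and let the noise be Gaussian with variance $\sigma^2>0$. Each $\mathcal X^i$ is a box with nonempty interior. Agent $i$ uses one continuous kernel $k_i$ for both of its functions, with $k_i(z,z)=1$ and information gain $\gamma_i$. Put
$$\iota=1+\ln(1+T),\qquad G=\sum_{i=1}^N\sqrt{\gamma_iT/\iota}.$$

**Condition 1.** There is $c_0\in(0,1]$ such that every $k_i$ takes a value at most $1-2c_0$. Moreover, $\gamma_i\ge8\iota$ for every $i$.

The first requirement excludes nearly constant kernels. The second holds for large $T$ whenever the RKHS is infinite-dimensional. Indeed, repeating $q$ points with linearly independent features gives $\gamma_i\ge\frac q2\ln T-\mathcal O(1)$.

**Theorem 4.2.** *Let Condition 1 hold and $0<\xi\le c_0N/3$. There is $c>0$, depending only on $c_0$ and $\sigma$, such that the following holds for every algorithm, even a centralized and randomized one.*

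1. *On some instance, with probability at least $1/8$,*
$$\mathcal V_T\ge cG\qquad\text{or}\qquad\mathcal R_T\ge cN\min\{T,\ G/\xi\}.$$
2. *On some instance, with probability at least $1/8$, $\mathcal R_T\ge cG$.*

*Both instances satisfy Assumptions 1–5 with slackness $\xi$, as well as the sixth assumption of [23].*

For Hölder kernels, $\Gamma_j\Phi=\tilde{\mathcal O}(G)$. Both regret bounds of Thm. 4.1 are thus optimal up to logarithms when $\delta<1/8$. The reason for the factor $N^2$ is that learning the constraint wastes an amount of order $G\approx N\sqrt{\gamma T}$ of the shared resource. Recovering one unit of that resource can cost $N/\xi$ in the objective.

### 4.3. Per-round bounds and the best iterate

The metrics above allow different rounds to compensate for each other. For Alg. 1, the amount of compensation needed per round does not grow with $N$.

**Theorem 4.3.** *In the setting of part 2 of Thm. 4.1, with probability at least $1-\delta$,*
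$$
\sum_{t=1}^T\big[f(x^t)-f_0^\star-4D\bar C\big]^+\le\Gamma_0\Phi,\qquad \sum_{t=1}^T\big[g_j(x^t)-4D\bar C\big]^+\le\Gamma_j\Phi\quad(j\in[m]),
$$
*and $\|Ax^t-b\|\le(2D+1)\bar B$ for all $t$. Moreover, the coordinator can identify a round $\hat t$ with*
$$
f(x^{\hat t})-f_0^\star\le\frac{\Gamma_0\Phi}T+4D\bar C,\qquad g_j(x^{\hat t})\le\frac{\Gamma_j\Phi}T+4D\bar C\quad(j\in[m]).
$$

Per agent, this iterate has error $\tilde{\mathcal O}(\sqrt{\bar\gamma/T})+\mathcal O(1/N)$ for Hölder kernels and fixed $m,l$. This complements the strong violation bounds of [23], which have no tolerance but require additional conditions on the instance.

## 5. Conclusion and Future Work

Known affine constraints can be met up to a bounded cumulative error in distributed BO, at no cost in the order of the regret. The optimal regret is linear in $N$ when a violation of the same order is allowed. Requiring zero violation multiplies it by $N/\xi$. The optimal dependence on $m$ and $l$ remains open, as does the removal of the coordinator. Our results are theoretical, and a practical version would need smaller constants.

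## Appendix A. Proof of Thm. 4.1

Throughout this appendix, $\epsilon$ is such that (3.1) is feasible. We verify this for both choices in Sec. A.3. It implies $\epsilon_j\le C_j$ and $|f_\epsilon^\star|\le C_0$.

We first recall three standard facts (see [8, 17]). With $V=I+\sum_\tau k_{z_\tau}\otimes k_{z_\tau}$, we have $\sigma(z)=\|V^{-1/2}k_z\|\le1$ and $\ln\det V=2\Lambda$. Hence
$$
|\sigma(z)-\sigma(z')|\le\|k_z-k_{z'}\|. \tag{A.1}
$$
Appending a point $w$ increases $\Lambda$ by $\frac12\ln(1+\sigma(w)^2)$. By the rank-one update formula and Cauchy–Schwarz, it divides $\sigma(z)^2$ by a factor in $[1,1+\sigma(w)^2]$. So if primes refer to an extension of a list,
$$
\sigma'(z)\le\sigma(z)\le e^{\Lambda'-\Lambda}\sigma'(z). \tag{A.2}
$$
Finally, let $\sigma^{\tau-1}$ be computed from the first $\tau-1$ points. Since $u\le\ln(1+u)/\ln2$ on $[0,1]$,
$$
\sum_{\tau=1}^n\sigma^{\tau-1}(z_\tau)^2\le3\gamma\qquad(n\le T). \tag{A.3}
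$$

*Proof of Lem. 3.1.* Choose $z_1,\dots,z_T$ with $\sigma^{\tau-1}(z_\tau)^2\ge0.99\sup_z\sigma^{\tau-1}(z)^2$. By (A.2) and (A.3), the final list has $\sigma(z)^2\le3\gamma/(0.99T)$ for all $z$.

Let $E$ be spanned by the eigenvectors of $V$ with eigenvalue above $e$. Then $\dim E\le\ln\det V\le2\gamma$. On $E^\perp$ we have $V\preceq eI$, so
$$\operatorname{dist}(k_z,E)^2\le e\,\sigma(z)^2\le9\gamma/T .$$
Features at pairwise distances above $7\sqrt{\gamma/T}$ therefore project to points of the unit ball of $E$ at pairwise distances above $T^{-1/2}$. By comparing volumes, there are at most $(1+2\sqrt T)^{2\gamma}$ such features. A maximal such family is a valid set of representatives.

In the Hölder case, a Euclidean net of radius $T^{-\mathcal O(1)}$ suffices, and it has $T^{\mathcal O(n_i)}$ points. ∎

The next proof is the usual analysis of the center-of-gravity method [5, Sec. 2.1], combined with primal recovery as in [7]. It uses Grünbaum's theorem [9]: each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume.

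**Lemma A.1.** *Every call $\mathrm{Solve}(J,\zeta)$ in Alg. 1 returns a plan $\pi$ with $J(\pi)\le\inf J+\zeta$, where the infimum is over all plans.*

*Proof.* We have $J(\pi)=\max_{p\in P}\langle p,y(\pi)\rangle\ge0$, so an early stop is optimal. Assume that there is none.

The safeguard keeps $|v_r|\le\Gamma_0$ for $r\ge1$. The scalar components of $y$ are therefore at most $30$ in absolute value. Also, $M\|Ax-b\|=M\|A(x-x^\star)\|\le9NT$. Hence $|\langle p,y(x)\rangle|\le10NT$ on $P\times\mathcal X$.

By the minimax theorem, the returned value equals $\min_\tau\langle p^*,y(z^\tau)\rangle$ for some $p^*\in P$. Put $\eta=\zeta/(40NT)$. Grünbaum's theorem gives
$$\operatorname{vol}P_{Q+1}\le(1-1/e)^Q\operatorname{vol}P<\eta^D\operatorname{vol}P.$$
So some $p\in(1-\eta)p^*+\eta P$ is removed at some step $\tau$. For this step,
$$
J(\pi)\le\langle p^*,y(z^\tau)\rangle\le\langle p,y(z^\tau)\rangle+\frac\zeta2\le\langle p_\tau,y(z^\tau)\rangle+\frac\zeta2\le\inf_{\pi'}\langle p_\tau,y(\pi')\rangle+\zeta\le\inf J+\zeta .
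$$
The third inequality holds because $p$ is removed, and the fourth by the accuracy of the local solutions. ∎

### A.1. Bound Cumulative Shift and Communication

This subsection uses no probability. Let $\pi^s$ be the plan of the $s$-th call of Submit, and let $a^s=\sum_i\mathbb E_{\pi_i^s}[a_i^s]$. Let $\hat a^t$ be the sum of the scores of the tickets played in round $t$.

**Lemma A.2.** *Submit is well defined and has the following properties.*

1. *After call $s$, the expected scores of all tickets issued so far, played or not, sum to $a^1+\dots+a^s$. At most $D$ tickets are open, and each agent has at most $D$ unplayed tickets.*
2. *For $t\le T$, let $e^t=\sum_{s\le t}(\hat a^s-a^s)$. Its affine block has norm at most $D\bar B$. Its $\bar g_j$-coordinate has absolute value at most $2D\max_iC_{i,j}$.*

*Proof.* Any $D+1$ vectors in $\mathbb R^D$ are linearly dependent, so each move in step 2 exists. A move preserves the total expected score and deletes a support point, so step 2 terminates. Each agent then has at least $s-D$ closed tickets among its $s$ tickets, so round $s-D$ can take place. This proves the first claim.

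After call $t$, let agent $i$ have $o_i$ open tickets, so that $\sum_io_i\le D$. Its queue is first-in, first-out. In rounds $1,\dots,t$ it therefore plays the $t-o_i$ tickets that are closed at this moment, and $o_i$ further tickets.

By the first claim, the former tickets cancel in $e^t$. Pair the $o_i$ further tickets with the $o_i$ open ones. Then $e^t$ is a sum of at most $D$ differences, each between a score and an average of scores *of the same agent*. Such a difference has affine block of norm at most $\bar B$, and $\bar g_j$-coordinate at most $2C_{i,j}$ in absolute value. ∎

The next lemma counts epochs and stages. Its last part adapts the convergence argument for the inexact secant method [2].

**Lemma A.3.**

1. *When an epoch reaches line 11, every plan with $\underline F_{v_r}(\pi)\le\theta$ before the update satisfies $W_j(\pi)<\theta/8$ for all $j$.*
2. *Always $\theta\ge8/\sqrt T$, and each stage has at most $2\ln T$ epochs.*
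3. *There are at most $3\ln T$ stages.*

*Proof.* When pass $j$ ends, line 9 and Lem. A.1 give $\inf H_j>\theta$. A plan with $\underline F_{v_r}(\pi)\le\theta$ must then have $9\theta/8-W_j(\pi)>\theta$. Widths do not increase during an epoch, which proves the first claim.

Apply it to $\hat\pi$ and use $W_j\ge28/\sqrt T$. This shows that $\theta$ is halved only if $\theta>224/\sqrt T$. Thus $\theta\ge8/\sqrt T$, and a stage has at most $1+\log_2\sqrt T\le2\ln T$ epochs.

For the last claim, let $\Psi_r=(v_{r+1}-v_r)/(\Gamma_0U_r^2)$, so that $\Psi_0=1/9$. Suppose that stage $r+1$ starts, with $r\ge1$. Then $u=L_r/U_{r-1}\in(0,1)$, and
$$
\frac{\Psi_r}{\Psi_{r-1}}=\frac u{1-u}\cdot\frac{25}{64u^2}=\frac{25}{64\,u(1-u)}\ge\frac{25}{16}.
$$
On the other hand, $v_{r+1}-v_r\le2\Gamma_0$ and $U_r>\frac85\cdot\frac{31}{64}\cdot\frac8{\sqrt T}>\frac6{\sqrt T}$, so $\Psi_r\le T/18$. Hence $(25/16)^r\le T/2$, which gives $r+1\le3\ln T$. ∎

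**Lemma A.4.** *The run reaches round $T$, and the bounds on the shift and on the price exchanges in Thm. 4.1 hold.*

*Proof.* A plan that reaches line 10 satisfies
$$
\underline F_{v_r}(\pi)\le65\theta/64\qquad\text{and}\qquad W_j(\pi)\ge7\theta/64. \tag{A.4}
$$
It is therefore submitted at least once. The number of passes is finite, so the run reaches round $T$.

Every submitted plan has $M\|A\pi^s-b\|\le9$. This follows from (A.4), or from Lem. A.1 and $Ax^\star=b$ if the safeguard is active. Thus
$$\|A\pi^s-b\|\le\bar B/T. \tag{A.5}$$
Lem. A.2 now gives $\mathcal S_t\le D\bar B+\bar B=(m+l+3)\bar B$.

We count the calls of Solve by the determinant argument of [1]. During a completed loop in line 10, $W_j(\pi)$ falls from at least $7\theta/64$ to below $\theta/20$, so it more than halves. By (3.3), some value $\sigma_{i,j}(z)$ more than halves. By (A.2), $\Lambda_{i,j}$ then increases by more than $\ln2$.

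A pass with index $j$ therefore calls Solve at most $1+\sum_i\gamma_{i,j}/\ln2$ times. By Lem. A.3, there are at most $6\ln^2T$ epochs, and each call of Solve uses $\mathcal O(D\ln(NT))$ exchanges. ∎

### A.2. Bound Cumulative Regret and Violation

We start with the fixed-design confidence bound (see [19, 20]), applied to each epoch.

**Lemma A.5.** *With probability at least $1-\delta$, every execution of line 11 has $g_{i,j}(z)\in I_{i,j}(z)$ for all $i$, $j$ and $z\in\mathcal X^i$.*

*Proof.* Before line 11, an epoch uses only the state left by earlier epochs and the posterior standard deviations. The latter depend on the query points but not on the observed values. Hence the history before round $t$ determines whether $t$ is the first round of an epoch and, if so, all query points of that epoch.

Condition on this history, and fix $i$, $j$ and $z\in Z_{i,j}$. For $\alpha=(K+I)^{-1}\mathbf k(z)$, expanding the squares gives
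$$\sigma_{i,j}(z)^2=\Big\|k_z-\sum_\tau\alpha_\tau k_{z_\tau}\Big\|^2+\|\alpha\|^2 .$$
So $\mu_{i,j}(z)$ has bias at most $C_{i,j}\sigma_{i,j}(z)$, and its noise part is sub-Gaussian with parameter $\sigma\cdot\sigma_{i,j}(z)$. Therefore
$$|g_{i,j}(z)-\mu_{i,j}(z)|\le\beta_{i,j}\sigma_{i,j}(z)$$
fails with probability at most $\delta/(N(m+1)T|Z_{i,j}|)$. For an empty list it holds surely. Take a union bound over $t$, $i$, $j$ and $z\in Z_{i,j}$.

For general $z$, (A.1) and $C_{i,j}\le\beta_{i,j}$ then give
$$|g_{i,j}(z)-\mu_{i,j}([z])|\le C_{i,j}\rho_{i,j}+\beta_{i,j}\sigma_{i,j}([z])\le\beta_{i,j}\big(\sigma_{i,j}(z)+2\rho_{i,j}\big).\qquad∎$$

For the rest of this subsection we work on this event. The maintained intervals contain the true values, so $\underline F_v\le F_v\le\bar F_v$. Let $\theta_s$ and $\bar g_j^s$ denote the parameter $\theta$ and the summed upper bounds at call $s$.

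**Lemma A.6.** *The safeguard is never used, and every call $s$ satisfies*
$$
\bar g_0^s(\pi^s)\le f_\epsilon^\star+2\theta_s\Gamma_0,\qquad\bar g_j^s(\pi^s)\le-\epsilon_j+2\theta_s\Gamma_j\quad(j\in[m]).
$$

*Proof.* **Step 1: accuracy within an epoch.** We claim that, from the start of an epoch until its line 11,
$$
\underline F_{v_r}(\pi)\le2\theta\quad\Longrightarrow\quad\bar F_{v_r}(\pi)\le\underline F_{v_r}(\pi)+\theta/4. \tag{A.6}
$$
For $\theta=8$, this follows from $\bar F_v-\underline F_v\le\max_j2C_j/\Gamma_j\le2$. Otherwise the preceding epoch had parameter $2\theta$. Lower bounds only increase, so $\underline F_{v_r}(\pi)\le2\theta$ held in that epoch as well. By Lem. A.3, it ended with $W_j(\pi)<\theta/4$ for all $j$. The current intervals are contained in the intervals (3.2) of that epoch, which proves (A.6).

**Step 2: the estimates at the end of a stage.** Let $\varphi(v)=\inf_\pi F_v(\pi)$. This function is convex, because $F_v(\pi)$ is jointly convex in $(v,\pi)$. Using plans that are feasible for (3.1) gives
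$$0\le\varphi(v)\le[f_\epsilon^\star-v]^+/\Gamma_0.$$
In particular, $\varphi(f_\epsilon^\star)=0$, $\varphi(v_0)\le U_0$, and $\varphi(v_r)\le2$ for $r\ge1$.

Suppose that stage $r$ ends at parameter $\theta$, and write $w=\underline F_{v_r}(\hat\pi)>\theta/2$. We have $\varphi(v_r)\le3\theta/2$. This is clear for $\theta=8$. Otherwise the test plan of the preceding epoch had $\underline F_{v_r}\le\theta$, and (A.6) for that epoch gives $F_{v_r}\le3\theta/2$ at this plan.

By Lem. A.1, $w\le\varphi(v_r)+\theta/64\le2\theta$. Hence (A.6) applies to $\hat\pi$. Since $L_r=w-\theta/64>\frac{31}{32}w$, we obtain
$$
0<L_r\le\varphi(v_r)\le w+\frac\theta4\le\frac32w\le\frac{48}{31}L_r\le U_r. \tag{A.7}
$$

**Step 3: the guesses never exceed $f_\epsilon^\star$.** We show by induction that $v_{r-1}<v_r\le f_\epsilon^\star$. This holds for $r=1$. If it holds for $r$ and stage $r$ ends, then convexity and (A.7) give
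$$
L_r\le\varphi(v_r)\le\frac{f_\epsilon^\star-v_r}{f_\epsilon^\star-v_{r-1}}\,U_{r-1}.
$$
Thus $L_r<U_{r-1}$, and rearranging gives $v_r<v_{r+1}\le f_\epsilon^\star\le\Gamma_0$. In particular, the safeguard is not used.

Finally, (A.4) and (A.6) give $\bar F_{v_r}(\pi^s)\le2\theta_s$. Together with $v_r\le f_\epsilon^\star$, this proves the lemma. ∎

It remains to bound $\sum_s\theta_s$. This is where the last coordinate of the scores is used.

**Lemma A.7.** *Suppose that a pass with parameter $\theta$ contains $n$ of the calls $1,\dots,T$. Then*
$$n\theta\le760\sqrt n+120D\sqrt{\bar\gamma}.$$

*Proof.* Let $j$ be the index of the pass, and let $s_1,\dots,s_2$ be these calls. The last score coordinate lies in $[0,1]$. The last coordinate of $a^s$ is the value of $\omega_j(\pi^s)$ at call $s$, which we denote by $\omega^s$.

Apply the first part of Lem. A.2 after calls $s_1-1$ and $s_2$, and subtract. Among the tickets issued before call $s_1$, only the at most $D$ open ones can change in between. Hence
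$$
\sum_{s=s_1}^{s_2}\omega^s\le D+\sum_{i=1}^N\frac{\beta_{i,j}}{\Gamma_j}X_i. \tag{A.8}
$$
Here $X_i$ is the sum of the frozen standard deviations of the $n$ tickets issued to agent $i$ in these calls. Each is averaged under the ticket's distribution after call $s_2$.

We split these tickets into three groups. The data list of the agent only grows during the pass.

- At most $D$ tickets are still unplayed after call $s_2$. Each contributes at most $1$.
- Call a played ticket *stale* if $\lfloor\Lambda_{i,j}\rfloor$ increased after its issue and before the round in which it was played. There are at most $\gamma_{i,j}$ increases. Each occurs at the end of a call, when the agent has at most $D$ unplayed tickets. So stale tickets contribute at most $D\gamma_{i,j}$.
- For any other ticket, $\Lambda_{i,j}$ grew by less than $1$ while it waited. By (A.2), its contribution is at most $e$ times the standard deviation at its point just before it was played. By (A.3) and Cauchy–Schwarz, these tickets contribute at most $e\sqrt{3n\gamma_{i,j}}$.

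Therefore $X_i\le5\sqrt{n\gamma_{i,j}}+2D\gamma_{i,j}$. By the definition of $\Gamma_j$, (A.8) yields $\sum_s\omega^s\le5\sqrt n+3D\sqrt{\bar\gamma}$. Each call has $W_j(\pi^s)\ge\theta/20$, and $n\le T$. Thus
$$
\frac{n\theta}{20}\le2\sum_s\omega^s+\frac{28n}{\sqrt T}\le38\sqrt n+6D\sqrt{\bar\gamma}.\qquad∎
$$

**Lemma A.8.** $2\sum_{s=1}^T\theta_s+2D\le\Phi$.

*Proof.* Let $c_1=1520$. By Lem. A.7, each pass has $n\theta\le240D\sqrt{\bar\gamma}$ or $n\theta\le c_1\sqrt n$. The second alternative implies $n\theta\le c_1^2/\theta$.

Set $\theta^\circ=c_1\sqrt{6(m+1)\ln T/T}$. Calls with $\theta_s\le\theta^\circ$ contribute at most $T\theta^\circ$. For a fixed stage and index $j$, the values $1/\theta$ with $\theta>\theta^\circ$ sum to at most $2/\theta^\circ$. By Lem. A.3,
$$
\begin{aligned}
\sum_{s=1}^T\theta_s&\le T\theta^\circ+\frac{6(m+1)c_1^2\ln T}{\theta^\circ}+6(m+1)\ln^2T\cdot240D\sqrt{\bar\gamma}\\
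&\le7447\sqrt{(m+1)T\ln T}+1440(m+1)D\sqrt{\bar\gamma}\ln^2T .\qquad∎
\end{aligned}
$$

### A.3. Main Proof of Thm. 4.1

Work on the event of Lem. A.5. The frozen upper bounds are valid, so $g_j(x^t)$ is at most the $\bar g_j$-coordinate of $\hat a^t$. By Lem. A.2,
$$\sum_{t=1}^Tg_j(x^t)\le\sum_{s=1}^T\bar g_j^s(\pi^s)+2D\Gamma_j\qquad(0\le j\le m).$$
Lems. A.6 and A.8 turn this into
$$
\sum_{t=1}^Tf(x^t)\le Tf_\epsilon^\star+\Gamma_0\Phi,\qquad\sum_{t=1}^Tg_j(x^t)\le\Gamma_j\Phi-T\epsilon_j\quad(j\in[m]). \tag{A.9}
$$

1. We use the tightening argument of [23, 25]. Let $u=\max_j\epsilon_j/\xi\le1$. If $\pi$ is feasible for (3.1) with $\epsilon=0$, then $(1-u)\pi+u\bar\pi$ is feasible for the chosen $\epsilon$. Hence (3.1) is feasible and $f_\epsilon^\star\le f_0^\star+2C_0u$. Substituting in (A.9) gives the regret bound and $\mathcal V_T=0$.
2. For $\epsilon=0$, the point $x^\star$ is feasible for (3.1), and (A.9) gives both bounds.

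In both cases, Lem. A.4 gives the remaining statements. ∎

## Appendix B. Proof of Thm. 4.2

The hard functions of a single agent are those of Ma and Scarlett [13]. We include the proof of the properties that we need. The amplification of statistical error by a small feasibility margin is known from single-learner lower bounds [15, 21]. Here one half of the agents creates the error and the other half amplifies it.

Let $\kappa=\min\{c_0/2,\sigma/10\}$.

**Lemma B.1.** *For each agent $i$, there are a number $d_i$ with $16\le2\gamma_i/\iota\le d_i\le T$, a finitely supported distribution $\nu_i$, and functions $h_{i,z}$ for $z\in\operatorname{supp}\nu_i$, with the following properties. With $\Delta_i=\kappa\sqrt{d_i/T}$, for all $x\in\mathcal X^i$,*
$$
\|h_{i,z}\|\le\kappa,\qquad h_{i,z}(z)=\Delta_i,\qquad|h_{i,z}(x)|\le\tfrac54\Delta_i,\qquad\mathbb E_{z\sim\nu_i}\big[h_{i,z}(x)^2\big]\le\frac{25\Delta_i^2}{16d_i}.
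$$

*Proof.* Drop the index $i$. Take a finite set that contains a list attaining $\gamma$ and is a $T^{-1/2}$-net for the distance $\|k_x-k_{x'}\|$. Among distributions on this set, let $\nu$ maximize $\ln\det V$, where $V=I+T\,\mathbb E_\nu[k_z\otimes k_z]$.

The eigenvalues $\lambda_q$ of $V-I$ sum to $T$. Put $d=\sum_q\lambda_q/(1+\lambda_q)\le T$. Since $\ln(1+\lambda)\le\iota\lambda/(1+\lambda)$ on $[0,T]$, we have $2\gamma\le\ln\det V\le\iota d$.

The derivative of $\ln\det V$ with respect to $\nu(z)$ is $T\|V^{-1/2}k_z\|^2$, and its $\nu$-average is $d$. By optimality, it is at most $d$ on the finite set, with equality on the support of $\nu$.

Let $u_x=\sqrt{T/d}\,V^{-1/2}k_x$. Then $\|u_z\|=1$ on the support, and $\|u_x\|\le1+d^{-1/2}\le5/4$ for all $x$. Moreover,
$$\mathbb E_\nu[u_z\otimes u_z]=(I-V^{-1})/d\preceq I/d.$$
The function $h_z=\kappa V^{-1/2}u_z$ satisfies $h_z(x)=\Delta\langle u_z,u_x\rangle$, and all four properties follow. ∎

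**The instances.** Let $S$ consist of the $\lceil N/2\rceil$ agents with the largest $\gamma_i$. Let $S'$ contain the others, so that $N'=|S'|\ge N/3$. With $\Delta=\sum_{i\in S}\Delta_i$,
$$
T\Delta\ge\kappa G/2\qquad\text{and}\qquad\Delta\le\kappa|S|\le c_0N'. \tag{B.1}
$$
For $i\in S$, draw independent labels $z_i\sim\nu_i$, and put $h(x)=\sum_{i\in S}h_{i,z_i}(x_i)$.

For $i\in S'$, choose points with $k_i(x_i^+,x_i^-)\le1-2c_0$, and put $\psi_i=\frac12(k_{x_i^+}-k_{x_i^-})$. Then $\|\psi_i\|\le1$, $\psi_i(x_i^+)\ge c_0$ and $\psi_i(x_i^-)\le-c_0$. By continuity, $\psi_i$ takes every value in $[-c_0,c_0]$. Set
$$\psi(x)=\sum_{i\in S'}\psi_i(x_i),\qquad\alpha=\frac{\max\{\xi,\Delta\}}{c_0N'}\le1.$$
The instances for the two parts are
$$
\text{(I)}\quad f=-\psi,\quad g=\alpha\psi-h;\qquad\qquad\text{(II)}\quad f=-h,\quad g=\alpha\psi.
$$

All local functions have norm at most $1$. Taking $x_i=z_i$ on $S$ and $x_i=x_i^-$ on $S'$ gives $g\le-\xi$ in both instances. By continuity, an optimal solution exists and $g\le0$ on some ball in $\mathcal X$. So all the stated assumptions hold.

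**The agents in $S$ cannot maximize $h$.** Fix either family of instances and $i\in S$. Let $\mathbb P$ be the joint law of the labels and the trajectory. Let $\mathbb Q$ be the same law when $h_{i,z_i}$ is replaced by zero in the observations. Under $\mathbb Q$, the label $z_i$ is independent of the trajectory.

Put $Y_i=\sum_th_{i,z_i}(x_i^t)$. Lem. B.1, Jensen's inequality and the chain rule for the Kullback–Leibler divergence give
$$
\mathbb E_{\mathbb Q}[Y_i]\le\frac5{16}T\Delta_i,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)=\frac1{2\sigma^2}\sum_t\mathbb E_{\mathbb Q}\big[h_{i,z_i}(x_i^t)^2\big]\le\frac{25\kappa^2}{32\sigma^2}\le\frac1{128}.
$$
By Pinsker's inequality, the total variation distance is at most $1/16$. The range of $Y_i$ has length at most $\frac52T\Delta_i$, so
$$\mathbb E_{\mathbb P}[Y_i]\le\Big(\frac5{16}+\frac5{32}\Big)T\Delta_i\le\frac12T\Delta_i.$$

Thus $Y=\sum_t(\Delta-h(x^t))$ has mean at least $T\Delta/2$. It is also at most $\frac94T\Delta$. It follows that
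$$
Y\ge T\Delta/4\quad\text{with probability at least }1/8. \tag{B.2}
$$
By averaging, (B.2) holds for some fixed choice of the labels. Fix such a choice for each family.

**Part 1.** In instance (I), take $x_i=z_i$ on $S$, and choose $x_i$ on $S'$ with $\psi_i(x_i)=\Delta/(\alpha N')\in(0,c_0]$. This point has $g=0$ and $f=-\Delta/\alpha$, so $f(x^\star)\le-\Delta/\alpha$. Since $\alpha f+g=-h$,
$$
\alpha\mathcal R_T+\mathcal V_T\ge\sum_{t=1}^T\big(\alpha f(x^t)+g(x^t)+\Delta\big)=Y .
$$
On the event (B.2), one of the two terms on the left is at least $T\Delta/8$. By (B.1), either $\mathcal V_T\ge\kappa G/16$ or
$$
\mathcal R_T\ge\frac{c_0N'T\Delta}{8\max\{\xi,\Delta\}}\ge\frac{c_0N}{24}\min\Big\{T,\frac{\kappa G}{2\xi}\Big\}.
$$

**Part 2.** In instance (II), $f(x^\star)\le-\Delta$. On the event (B.2), we get $\mathcal R_T\ge Y\ge\kappa G/8$.

Both parts follow with $c=c_0\kappa/48$. ∎

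## Appendix C. Proof of Thm. 4.3

Work on the event of Lem. A.5. With $e^0=0$, we have $\hat a^t-a^t=e^t-e^{t-1}$. By Lem. A.2, the affine block of this vector has norm at most $2D\bar B$. Together with (A.5), this gives $\|Ax^t-b\|\le(2D+1)\bar B$.

Each $\bar g_j$-coordinate of the same vector is at most $4D\bar C$. Lem. A.6 with $\epsilon=0$ then gives
$$
f(x^t)-f_0^\star\le2\theta_t\Gamma_0+4D\bar C,\qquad g_j(x^t)\le2\theta_t\Gamma_j+4D\bar C\quad(j\in[m]).
$$
Summing over $t$ and applying Lem. A.8 proves the cumulative bounds. Finally, let $\hat t$ minimize $\theta_t$ over $t\le T$. The coordinator knows this index, and Lem. A.8 gives $2\theta_{\hat t}\le\Phi/T$. ∎
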